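# PASSES, TRELLISES, AND FLOWERS

Claude

*Autonomous unpublished manuscript*

*Approximate maximum matching in general graphs with few passes*

**1. Introduction.** A graph G here has n vertices, no loops or parallel edges, and a positive weight w_e on each edge e. We write ν(G) for the greatest weight of a matching in G. An algorithm makes a *pass* when it reads the list of edges once, in an order it does not control. It may keep only a small part of what it reads.

Edmonds (10) showed that odd circuits do not prevent a good algorithm for matching. We ask what they cost in passes, when a matching of weight at least (1 − ε)ν(G) is wanted for a given ε between 0 and 1.

THEOREM A. *There is a randomized algorithm which, in any weighted graph, finds a matching of weight at least (1 − ε)ν(G) with probability at least 1 − 1/n. It makes O(ε^(−1/2) log⁸ n) passes and stores O(ε⁻¹ n log¹⁵ n) edges. No bound is claimed on the computation it does between reading one edge and the next.*

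THEOREM B. *There is a deterministic polynomial-time algorithm which, in any graph with unit weights, finds a matching of size at least (1 − ε)ν(G). It makes O(ε⁻²) passes and stores O(n) edges.*

The study of matching by passes begins with Feigenbaum, Kannan, McGregor, Suri, and Zhang (11). When factors of log n are allowed, the best published bound known to me for general graphs is O(ε⁻¹ log n) passes. It is due to Ahn and Guha (1), and Assadi (2) obtained it by a much simpler method. The factor 1/ε is natural, since augmenting paths of that length may be needed. Theorem A replaces it by its square root, with the same storage as (2) up to logarithms.

When the number of passes must not depend on n, the auction of Assadi, Liu, and Tarjan (4) uses O(ε⁻²) passes for bipartite graphs. For general graphs, Fischer, Mitrović, and Uitto (12) gave the first bound polynomial in 1/ε. Mitrović, Mukherjee, Sankowski, and Sheu (15) lowered it to O(ε⁻⁶). Theorem B gives general graphs the bounds of the auction.

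Section 2 is a digression on what is being counted. Section 3 collects facts about Edmonds's dual and about sampling. Section 4 defines a *trellis*, a polyhedron of vertex weights near which the good duals lie, and shows how it shortens the search in (2). Section 5 uses each trellis to build a better one and so proves Theorem A. Section 6, which does not depend on Sections 4 and 5, proves Theorem B. Section 7 says what remains undone.

**2. Digression.** The memory of an algorithm is what it carries from one edge of the list to the next. We suppose that a weight occupies O(log n) bits, and we measure memory in edges. A stored edge may carry a label of O(log n) bits saying when and why it was stored.

The algorithm of Theorem A never forgets a sample once it is drawn. Its duals, partitions, and polyhedra are functions of the labelled edges, all choices being made by a fixed rule. They need not be carried separately, so their precision does not matter. The effort of recomputing them is not counted.

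Both algorithms use the following result of (11).

*In one pass, storing only a matching, one can find deterministically a matching whose weight is at least one sixth of the maximum.*

Throughout, L = ⌈log₂ n⌉. In Sections 3 to 5 we assume that n is large and ε ≥ 1/n, since otherwise the whole graph may be stored. We spend one pass on the result just quoted and scale the weights so that ν = ν(G) lies between 1/12 and 1/2. For the analysis we fix a matching M\* of weight ν.

**3. Covers and samples.**

**3.0.** A *dual* x = (y, z) assigns a number y_v ≥ 0 to each vertex and a *mass* z_S ≥ 0 to each odd set S of at least three vertices. Its *cost*, and its *value* on a pair uv, are

|x| = Σ_v y_v + Σ_S z_S(|S| − 1)/2,  x(uv) = y_u + y_v + Σ_{S ∋ u,v} z_S.

The values on the edges of any matching sum to at most |x|. The dual *covers* an edge e if x(e) ≥ w_e. It is a *cover* of a graph if it covers every edge.

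The *blossoms* of x are the sets of positive mass. The dual is *laminar* if any two blossoms are nested or disjoint. Edmonds's weighted matching algorithm (9) proves:

*Every weighted graph H has a laminar cover of cost ν(H).*

**3.1.** Put b = ⌈200/ε⌉. A laminar dual is *tame* if its blossoms have at most b vertices. Say that x′ *dominates* x if y′ ≥ y and x′(uv) ≥ x(uv) for all pairs.

*Every dual is dominated by a laminar dual of no greater cost. Every subgraph H of G has a tame cover of cost at most ν(H) + 1/b.*

For the first statement, apply (3.0) to the complete graph weighted by the values of (0, z), and then add y back.

For the second, take the cover of (3.0). Remove each blossom S with |S| > b, and add z_S/2 at each of its vertices. No value falls. The cost rises by z_S/2, which is at most 1/b times the former cost of S.

**3.2.** Give each vertex v two *copies*, v⁺ and v⁻. Orient the edges by a fixed order of the vertices, and regard the oriented edge uv as joining u⁺ to v⁻. A *layer* is a vector r of vertex weights together with a partition of some of the copies. The layer *ties* uv if u⁺ and v⁻ lie in the same part and r_u + r_v ≥ w_uv.

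*Fix a number t. There are only 2^(O(nL)) sets of the form {e : x(e) < w_e + t} with x laminar. There are only 2^(O(nL)) sets consisting of the edges tied by a layer.*

There are 2^(O(nL)) laminar families, and 2^(O(nL)) partitions of copies. Once one of these is fixed, the set is determined by the signs of at most n² affine functions of at most 2n variables. Such functions have at most (2n² + 1)^(2n) sign patterns.

**3.3.** Let 𝒮 consist of the sets in (3.2) and their complements. For a sufficiently large absolute constant c, each of the following fails with probability at most 2^(−nL).

(a) *Draw cnLT edges independently from a probability distribution on the edges. Then every member of 𝒮 having probability at least 1/T contains a drawn edge.*

(b) *Draw a uniformly random subset F, of size N ≥ cnL, from an edge set E′. Then every member of 𝒮 containing a quarter of F contains an eighth of E′.*

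For a single set, (a) fails with probability at most exp(−cnL). By Hoeffding's inequality for sampling without replacement (13), (b) fails for a single set with probability at most exp(−N/32). Now sum over 𝒮.

Either sample can be drawn in one pass by reservoir sampling. We shall draw polynomially many, each with its parameters fixed beforehand. Thus with probability at least 1 − 1/n none fails, and we assume this from now on. The algorithm is halted if it exceeds the bounds proved under this assumption.

**4. Trellises.**

**4.0.** A *trellis* is a non-empty polyhedron 𝒯 of non-negative vertex weightings which is closed under increasing coordinates. The *sag* of a dual (y, z) is the least value of Σ d_v over vectors d ≥ 0 with y + d in 𝒯.

We write H for the graph of all edges stored so far. Let Q = c′L⁴, where the absolute constant c′ is chosen in (5.7). For 0 < g ≤ 1, put q = Q√g. We say that H, a number U, and a trellis 𝒯 are *good for g* when the following hold.

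(i) ν + 1/b ≤ U ≤ ν(H) + g.

(ii) The edges of M\* have *allowances* α_e ≥ 0, with sum at most q, such that p_u + p_v ≥ w_e − α_e for every p in 𝒯 and every edge e = uv of M\* not in H.

(iii) Every tame cover of H of cost at most U has sag at most q.

The algorithm knows H, U, and 𝒯, but not the allowances. The conditions persist when H is enlarged. They also persist when U is lowered, provided U ≥ ν + 1/b.

In the rest of this section H, U, and 𝒯 are good for g.

**4.1.** A *test* is a set F of stored edges together with a number τ > 0. The *score* of a dual is

R(x) = (1/|F|) Σ_{e ∈ F} min{1, (x(e) − w_e)/τ}.

This function is concave and piecewise linear.

A *search* is given a cost bound Λ ≤ U and possibly a test. A dual is *admissible* if it covers H, has cost at most Λ, has sag at most q, and, when there is a test, scores at least 1/2. The admissible duals form a polyhedron, which shrinks as H grows. A dual which dominates an admissible one at no greater cost is admissible.

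**4.2.** A search lasts at most T passes. It keeps a vector of *caps*, beginning with c⁰_v = q/n for every v. Pass t is as follows.

Give each edge e the multiplicity 2^j, where j is the number of the duals x¹, …, x^(t−1) which fail to cover e. Draw and store the sample of (3.3)(a), with probabilities proportional to the multiplicities. If there is now no admissible dual, the search *fails*.

Otherwise let K_t be the set of vectors d ≥ 0 such that y + d lies in 𝒯 for some admissible (y, z). This is a polyhedron closed under increasing coordinates. Let c^t be the vector d in K_t which minimizes

Σ_v ( d_v ln(d_v / c^(t−1)_v) − d_v ).

Choose an admissible x^t = (y^t, z^t) with y^t + c^t in 𝒯. By (3.1) we may take it laminar.

If the search has not failed after T passes, it *succeeds*.

The doubling of multiplicities is Clarkson's device (8), as applied to matching by Assadi (2). The rule for the caps, and the argument in (4.3), are those of entropic regularization for online covering (7).

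**4.3.** *In a successful search the caps never decrease, and Σ c^T_v ≤ 2q ln(2n).*

The term for v in the minimized sum is decreasing while d_v < c^(t−1)_v. Since K_t is closed upward, c^t ≥ c^(t−1).

The dual x^T has sag at most q. Let d be a vector witnessing this. Since x^T is admissible at every pass, d lies in every K_t. The first-order condition at c^t gives

Σ_v d_v ln(c^t_v / c^(t−1)_v) ≥ Σ_v c^t_v ln(c^t_v / c^(t−1)_v) ≥ Σ_v (c^t_v − c^(t−1)_v).

Sum over t, and write Σ c^T_v = Xq. Each ratio c^T_v / c⁰_v is at most nX, so

X − 1 ≤ ln(nX) ≤ ln(2n) + X/2 − 1.

This proves the bound.

**4.4.** *For a suitable T = O(L²q/g), a successful search yields a laminar dual x̄ of cost at most Λ such that*

Σ_{e ∈ M\*} max{0, w_e − x̄(e)} ≤ g/16.

*If there is a test, x̄ scores at least 1/2.*

The dual x^t covers the sample drawn in pass t. By (3.3)(a), the edges it fails to cover hold at most a fraction 1/T of the total multiplicity. The total therefore never exceeds 3n². Hence each edge is left uncovered by at most 3L of the duals.

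Let e = uv be an edge of M\*. If it was in H when the search began, every x^t covers it. Otherwise we use that y^t + c^T lies in 𝒯. By (4.0)(ii),

w_e − x^t(e) ≤ α_e + c^T_u + c^T_v.

The edges of M\* are disjoint. So by (4.3), the average of x¹, …, x^T falls short on M\* by a total of at most

(3L/T) · q(1 + 2 ln(2n)).

Choose T to make this at most g/16. The average has cost at most Λ. If there is a test, it scores at least 1/2 by concavity. Let x̄ be a laminar dual dominating it at no greater cost.

**4.5.** *Suppose a search with Λ = U and test (F, τ) fails. Then the stored edges determine a subset F′ of F, with |F′| > |F|/2, such that every tame cover x of H of cost at most U satisfies*

Σ_{e ∈ F′} (x(e) − w_e) ≤ τ|F|.

Let D be the set of covers of H with cost at most U and sag at most q. It is compact and convex. By (4.0)(iii) it contains every tame cover of H of cost at most U. By (3.1) and (4.0)(i) there is such a cover.

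Let x⁰ maximize the score over D. Since the search failed, R(x⁰) < 1/2. All terms of R(x⁰) are non-negative, so the set

F′ = {e ∈ F : x⁰(e) − w_e < τ}

contains more than half of F.

Move from x⁰ towards any x in D by a small fraction λ of the way. The term of an edge in F′ rises by at least λ((x(e) − w_e)/τ − 1). The term of any other edge falls by at most λ. The score cannot rise, and the inequality follows.

**5. Building a better trellis.**

**5.0.** The empty graph, U = 1, and the whole non-negative orthant are good for g = 1, with α_e = w_e.

We describe a *stage*, which passes from data good for g to data good for g/2. Stages are run while g > ε/12, so within a stage 1/b ≤ g/16. Put θ = √g/2. All searches in a stage use the old trellis.

**5.1.** *At most nine searches make U ≤ ν(H) + g/2.*

Search without a test and with Λ = U − g/4. If the search succeeds, (4.4) gives ν ≤ Λ + g/16. We may then lower U by g/8 and search again. Initially U ≤ ν + g, so there are at most eight successes.

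When a search fails, (4.0)(iii) shows that H has no tame cover of cost at most Λ. By (3.1), ν(H) + 1/b > U − g/4, as required.

For the rest of the stage we fix this U, and a matching M in H with w(M) ≥ U − g/2.

**5.2.** The first constraints of the new trellis deal with weights of widely different sizes. A *scale* is one of the numbers 1, 1/2, …, 2^(−L). Let σ(v) be the least scale which is at least the weight of the edge of M at v. That weight is taken as zero if v is exposed.

Make ⌈L/θ⌉ passes. In pass j, examine each edge of weight greater than (1 − θ)^j in both directions. On examining uv, make v an *anchor* of u, and store the edge, provided that v is not yet an anchor and that u has fewer than two anchors v′ with σ(v′) = σ(v).

Suppose u ends with two anchors for which σ = β. Let a(u, β) be the smaller weight of their two edges to u. We impose on the new trellis the constraint

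p_u ≥ a(u, β) − 2β.

Let ρ(v) be the least scale which is at least σ(v) and, if v is an anchor, at least the weight of the edge that made it one. The *scale of an edge* uv is min{ρ(u), ρ(v)}.

*We have Σ ρ(v) = O(L). Every p ≥ 0 obeying the anchor constraints satisfies*

p_u + p_v ≥ (1 − θ)w_uv − 2β

*for each edge uv of scale β.*

The anchor edges belonging to one value of σ form a graph of degree at most three. They split into five matchings and so weigh at most 5ν. There are L + 1 scales, and Σ σ(v) ≤ 1 + 4w(M). This gives the first statement.

For the second, name the ends so that ρ(v) = β. There is nothing to prove if w_uv ≤ 2ρ(v), so suppose otherwise. Consider the first examination of uv in this direction. Every anchor edge chosen up to then weighs at least (1 − θ)w_uv ≥ w_uv/2. Thus v was not then an anchor, and did not become one at that examination.

It follows that u already had two anchors with the same σ as v. Hence a(u, σ(v)) ≥ (1 − θ)w_uv. Since σ(v) ≤ β, the statement follows.

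**5.3.** *Every laminar cover x = (y, z) of H with cost at most U meets the anchor constraints after y is raised by a total of at most 3g/2.*

Call v *loose* in a blossom S if v lies in S and M does not match it within S. Let ℓ(S) be the number of loose vertices, which is odd. Then

|x| − w(M) = Σ_{e ∈ M} (x(e) − w_e) + Σ_{v exposed} y_v + Σ_S z_S(ℓ(S) − 1)/2.

Define ξ(v) as the sum of two terms. The first is x(e) − w_e if v is matched by e, and is y_v if v is exposed. The second is the mass of the blossoms with ℓ(S) ≥ 3 in which v is loose. The identity gives Σ ξ(v) ≤ 3(|x| − w(M)) ≤ 3g/2.

Call v the *base* of S if it is the only loose vertex of S. Every vertex satisfies

(∗) y_v + (the mass of the blossoms containing v of which v is not the base) ≤ σ(v) + ξ(v).

Let u have two anchors v′, v″ with σ = β. The blossoms containing u form a chain. If any of them has one of these anchors as its base, name the anchors so that v′ is the base of the smallest such blossom. Then every blossom which contains u and has base v″ also contains v′. By (∗) for v′, these blossoms have mass at most β + ξ(v′). Adding (∗) for v″ gives

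a(u, β) ≤ x(uv″) ≤ y_u + 2β + ξ(v′) + ξ(v″).

No vertex is an anchor twice, so the statement follows by summation.

**5.4.** The remaining constraints are made separately for each scale β. The edges of that scale have their ends in V_β = {v : ρ(v) ≥ β}. By (5.2), the size n_β of this set is O(L/β). Put τ = θβ and N = cbnL, where we take c ≥ 64.

At first all edges of scale β are *active*. Repeat the following step.

If at most N edges are active, store them all and stop. Otherwise draw and store a uniformly random set F of N active edges. Search with Λ = U and the test (F, τ).

If the search succeeds, we *discard* some active edges by (5.5). If it fails, we tie some by (5.6). Discarded and tied edges cease to be active.

In either case the edges removed will be the active edges in a set covered by (3.3), and they will include a quarter of F. So each step removes an eighth of the active edges. There are O(L) steps for each scale, and O(L²) in the stage.

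**5.5.** When the search succeeds, discard the active edges with x̄(e) ≥ w_e + τ/4.

*At least a third of F is discarded. At most 4g/τ edges of M\* are discarded in this step.*

An edge of F which is not discarded has a term less than 1/4 in the score, and no term exceeds 1. Since the score is at least 1/2, the first statement holds.

Next, the sum of x̄(e) − w_e over M\* is at most U − ν ≤ g/2. By (4.4), its negative terms total at most g/16 in absolute value. Its positive terms therefore total less than g, and each discarded edge contributes at least τ/4.

**5.6.** A layer with vector r imposes the following constraint on p. There must be a real *shift* m(K) for each part K such that

p_v ≥ r_v + m(K) when v⁺ lies in K,  p_v ≥ r_v − m(K) when v⁻ lies in K.

These p form a polyhedron closed upward. Each of them has p_u + p_v ≥ w_uv on every tied edge, because the shifts cancel.

*When the search fails, the stored edges determine a layer which ties at least a quarter of F and has the following property. Every tame cover of H of cost at most U meets its constraint after y is raised by a total of O(θL²).*

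Take F′ from (4.5). Choose one tame cover x° = (y°, z°) of H with cost at most U, and put r = y°. Let F″ consist of the edges of F′ which lie inside no blossom of x°. In a tame dual, each vertex meets fewer than b edges lying inside blossoms. Hence

|F″| ≥ N/2 − bn/2 ≥ 3N/8.

Each edge uv of F″ has r_u + r_v = x°(uv) ≥ w_uv.

Put h = N/(16 n_β log₂(2n)), and note that h ≥ 2b. Begin with all copies of V_β in one part. While some part K has a non-empty subset X with |X| ≤ |K|/2, joined to K − X by fewer than h|X| edges of F″, split K into X and K − X.

A copy lies on the smaller side at most log₂(2n) times. So at most 2n_β h log₂(2n) = N/8 edges are cut. The resulting layer ties at least N/4 edges of F.

Now let x = (y, z) be any tame cover of H of cost at most U. Let J consist of the uncut edges of F″ lying inside no blossom of x. Fewer than b edges are lost in this way at each copy. Thus each subset X of a part K, with |X| ≤ |K|/2, is joined to K − X by at least h|X|/2 edges of J. That expansion survives deletions of bounded degree is also the basis of (6).

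Define f(v⁺) = y_v − r_v and f(v⁻) = r_v − y_v. On an edge e = uv of J, no blossom of either dual contributes. Therefore

|f(u⁺) − f(v⁻)| = |x(e) − x°(e)| ≤ (x(e) − w_e) + (x°(e) − w_e).

By (4.5), these quantities sum to at most 2τN.

Let m(K) be a median of f on K. The level sets {f > t} for t > m(K), and {f < t} for t < m(K), each hold at most half of K. Integrating the expansion inequality over these sets gives

Σ_K Σ_{s ∈ K} |f(s) − m(K)| ≤ (2/h) · 2τN = 64 τ n_β log₂(2n).

The right side is O(θL²), since τ = θβ and n_β = O(L/β). Raise each y_v by the sum of the two terms belonging to its copies. The constraint then holds with the shifts m(K).

**5.7.** Let the new trellis consist of the vectors p ≥ 0 which meet the anchor constraints and the constraints of all the layers made in this stage.

*The resulting data are good for g/2.*

Condition (i) follows from (5.1).

For (ii), every edge has been stored, tied, or discarded. Give a discarded edge of M\* of scale β the allowance θw_e + 2β, and give the other edges allowance zero. These allowances are valid by (5.2) and (5.6). By (5.5), the terms 2β contributed in one step total at most 2β · 4g/τ = 16√g. Hence all allowances sum to O(L²√g).

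For (iii), take a tame cover of the final H with cost at most U. It covers each earlier H, so (5.3) and every use of (5.6) apply to it. All the constraints are closed upward, so we may add the several increases of y. The sag is at most

3g/2 + O(L²) · O(θL²) = O(L⁴√g).

The constants in these two bounds do not depend on Q or T. We can therefore choose c′ in (4.0) so that both bounds are at most Q√(g/2).

**5.8.** *Proof of Theorem A.* When the stages end, g ≤ ε/12. By (4.0)(i),

ν(H) ≥ ν − g ≥ (1 − ε)ν.

Output a maximum-weight matching of H.

A stage makes O(L²) searches. Each takes at most T = O(L⁶/√g) passes and stores O(nLT²) edges. The searches of a stage thus take O(L⁸/√g) passes and store O(nL¹⁵/g) edges.

The anchors and the sets F take O(L/√g + L²) further passes and O(nL³/ε) further edges. There are O(L) stages, and g is halved in each. Summing proves the theorem.

**6. A deterministic algorithm.**

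**6.0.** In this section all weights are 1. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. By Lovász's ear decomposition (14, Theorem 5.5.1), such a graph on s vertices has a spanning factor-critical subgraph with at most 3(s − 1)/2 edges.

A *state* partitions the vertices into a set C, a set I of *inner* vertices, and a family 𝒪 of *outer sets*. It stores a perfect matching of C, a spanning factor-critical subgraph of each outer set, and a set B of edges joining inner vertices to outer sets.

For Y ⊂ I, let N(Y) be the family of outer sets joined to Y by edges of B. We require the *surplus condition*:

|N(Y)| ≥ |Y| + 1 for every non-empty Y.

Put k = |𝒪| − |I|. By Hall's theorem, I can be matched into 𝒪. So a state yields a matching with exactly k exposed vertices. Conversely, a matching gives a state in which I is empty and the exposed vertices are the outer sets.

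This is Edmonds's planted forest with its blossoms shrunk, but without a particular choice of matching. The same structure, with the two operations of (6.2), is used in (16). Here we control it by a quadratic potential.

**6.1.** A *level vector* y gives a number in [0, 1] to each inner vertex and each outer set, with y_a ≥ y_S whenever B joins a to S. For v in S, write y_v = y_S. Fix δ > 0 and put

Φ(y) = ( k + Σ_{a ∈ I} y_a − Σ_{S ∈ 𝒪} y_S ) + δ Σ_{v ∉ C} y_v².

The *potential* of the state is the minimum of Φ. Its *levels* are the coordinates of the unique minimizer.

Let I_t and 𝒪_t consist of the members of I and 𝒪 with y > t. A matching of I into 𝒪 sends I − I_t into 𝒪 − 𝒪_t. Hence

k + |I_t| − |𝒪_t| ≥ 0.

The first term of Φ is the integral of this quantity over 0 < t < 1. Comparing with the vector of all ones, we see that the potential lies between 0 and δn.

If y is the minimizer and y′ is any level vector, then

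(∗∗) Φ(y′) ≥ Φ(y) + δ Σ_{v ∉ C} (y′_v − y_v)².

**6.2.** *An edge joining distinct outer sets S and S′ permits one of two operations. A shrinking puts S and S′ in one outer set, keeps k, and does not lower the potential. An augmentation moves S and S′ into C, lowers k by 2, and lowers the potential by at most 2.*

Suppose first that I cannot be matched into 𝒪 − {S, S′}. Take a minimal set Y violating Hall's condition there. By the surplus condition, |N(Y)| = |Y| + 1 and N(Y) contains both S and S′. Form one outer set from Y and the members of N(Y).

This set is factor-critical. To omit a vertex of a member of N(Y), match Y onto the other members, as the surplus condition allows. To omit a vertex a of Y, match Y − a onto N(Y) − {S, S′}, as minimality allows, and use the given edge.

For a set Z of remaining inner vertices adjacent to the new outer set, the surplus condition follows from the old condition for Z ∪ Y. For other sets Z nothing changes. A new level vector gives an old one, constant on Y and N(Y), with the same value of Φ. So the potential does not fall.

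Suppose next that I can be matched into 𝒪 − {S, S′}. The sets Y with |N(Y) − {S, S′}| = |Y| are then closed under union. Take the largest, which may be empty. Match it onto N(Y) − {S, S′}, and use the given edge for S and S′. Complete the matching inside these outer sets, and move all these vertices into C.

Maximality of Y gives the surplus condition for what remains. A new level vector, extended by zeros, is an old level vector whose value of Φ is greater by 2. This proves the statement.

**6.3.** A *round* consists of two passes.

In the first pass, apply (6.2) to every edge which joins distinct outer sets at the moment it is read. An inner vertex which enters an outer set is said to be *absorbed*. After this pass, every edge joining distinct outer sets meets a vertex absorbed during the pass.

Compute the levels y. In the second pass, collect two sets of edges.

A *branch* is an edge uc with u in an outer set, y_u > 1/2, and c in C. It *occupies* u, c, and the mate c′ of c. Collect greedily a maximal set P of branches occupying disjoint triples.

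The *margin* of an edge ua, with u in an outer set and a inner, is max{0, y_u − y_a}. Weight these edges by their squared margins, and collect a matching P′ by the result quoted in Section 2.

Then take the first of the following actions that applies.

(a) If |P| ≥ δn, *grow* each branch of P: make c inner, make {c′} an outer set, and put uc and cc′ in B.

(b) If the squared margins in P′ sum to at least δ²n, add P′ to B.

(c) If at least δn vertices were absorbed in the first pass, go on to the next round.

(d) Stop.

Growth keeps the surplus condition, since each new inner vertex has an old neighbour and a new neighbour of its own.

**6.4.** *If the initial matching is within γn of maximum, and δ ≤ γ ≤ 1, there are O(γ/δ³) rounds.*

Let y′ be the levels after a round. In case (a), each branch adds to Φ the non-negative term y′_c − y′_c′ and a quadratic term of at least δ(y′_c)². Also y′_c ≥ y′_u. By (∗∗), the potential rises for each branch by at least

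δ((y′_u − y_u)² + (y′_u)²) ≥ δ/8.

In case (b), an edge ua of margin μ has y′_a ≥ y′_u. The squared changes at its two ends therefore sum to at least μ²/2. By (∗∗), the potential rises by at least δ³n/2.

There are at most γn augmentations. So the total rise of the potential is at most δn + 2γn ≤ 3γn. Case (b) thus occurs at most 6γ/δ³ times, and at most 24γn/δ branches are ever grown.

Every absorption uses up an inner vertex made by a branch. Hence cases (a) and (c) each occur at most 24γ/δ² times.

**6.5.** *When the algorithm stops, the matching of its state is within 7δn of maximum.*

Let X consist of the vertices absorbed in the last round and those occupied by P. Then |X| < 4δn. The set X meets every branch and every edge joining distinct outer sets.

Let M\* be a maximum matching, with k\* exposed vertices. Fix t between 1/2 and 1. Each set in 𝒪_t is odd, so it either contains a vertex exposed by M\* or is left by an edge of M\*.

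Such an edge meets X, or ends in I_t, or is an edge ua with a inner and y_a ≤ t < y_u. Let j(t) count the edges of M\* of the last kind. Then

|𝒪_t| ≤ k\* + 2|X| + |I_t| + j(t).

Since (b) did not apply, the squared margins in M\* sum to at most 6δ²n. By Cauchy's inequality, the margins themselves sum to at most √3 · δn. So the average of j(t) over 1/2 < t < 1 is less than 4δn.

By (6.1), the average of k + |I_t| − |𝒪_t| over the same interval is at most 2δn. Together these give k ≤ k\* + 14δn, as claimed.

**6.6.** *Only O(n) edges need be stored.*

Thin each new outer set as in (6.0). After each round, thin B to the union of two sets.

First, by Carathéodory's theorem, at most n of the constraints suffice to certify that the levels minimize Φ. Keep the edges of B belonging to these constraints. The levels and the potential are then unchanged.

Second, match I into 𝒪. By the surplus condition, every inner vertex is reached by an alternating path from an unmatched outer set. Keep a forest of such paths in which each inner vertex has degree two. Its 2|I| edges satisfy the surplus condition by themselves, because they contain no circuit.

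**6.7.** It remains to replace an error proportional to n by one proportional to ν = ν(G). Find a maximal matching M₀ in one pass, so that |M₀| ≥ ν/2.

*Given a matching M of size ν − j, one pass finds a vertex set V′ containing the vertices of M, with ν ≤ |V′| ≤ 20ν and ν(G[V′]) ≥ ν − j/2.*

Let Z be the set of vertices of M₀ and M. It meets every edge, and ν ≤ |Z| ≤ 4ν. During the pass, let each vertex of Z claim greedily up to four neighbours outside Z, no vertex being claimed twice. Let V′ consist of Z and the claimed vertices.

Take j disjoint augmenting paths for M. Their interiors lie in Z. If an end lies outside V′, its neighbour u on the path lies in Z and has claimed four vertices.

Call u *blocked* if all four are ends of these paths. There are 2j ends, so at most j/2 vertices are blocked. Drop the paths containing them.

In each remaining path, replace every end outside V′ by a vertex which its neighbour has claimed and which lies on none of the paths. This gives at least j/2 disjoint augmenting paths in G[V′].

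**6.8.** *Proof of Theorem B.* Suppose M is within γν of maximum. Find V′ by (6.7). Run the rounds on G[V′], starting from M, with δ = γ/560.

The initial error in G[V′] is at most γ|V′|. By (6.4), there are O(γ⁻²) passes. By (6.5) and (6.7), the new error in G is at most

γν/2 + 7δ · 20ν = 3γν/4.

Begin with M₀ and γ = 1/2, and repeat until γ ≤ ε. The passes form a geometric sum of order ε⁻². Storage is bounded by (6.6). The computations on stored edges are matching problems and convex quadratic programmes, and these take polynomial time.

**7. What remains.**

**7.0.** Neither theorem finds an exactly maximum matching with o(n) passes and nearly linear storage. For bipartite graphs, n^(3/4+o(1)) passes are known to suffice (3). Related questions about rounds of communication, and about general graphs, are raised in (5).

Theorem A uses its factor 1/ε of storage in two places. One is the sampling in (4.2). The other is (5.6), where the expansion must exceed the size of a blossom. A trellis which tolerates large blossoms would remove the second use.

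**7.1.** I have not proved that either number of passes is the least possible. Nor have I shown that the computations in Theorem A can be done in polynomial time, or within the space that it carries from edge to edge.
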